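# Using One Monotone Neuron to Simplify the Classification Bound for Multithreshold Quadratic Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter gives a short proof of a theorem of Chiang and Fu: $k+1$ single-threshold quadratic sigmoidal hidden neurons and one multithreshold output neuron can dichotomize any dichotomy of any $4k+1$ patterns. The proof uses one hidden neuron to record the order of the patterns, writes down the network directly, and takes a single limit on a finite set. It covers $4k+2$ patterns with arbitrarily prescribed labels. A short additional argument raises the bound to $5k+1$.**

## I. Introduction

A classical question about feedforward networks is how many hidden neurons suffice to classify every training set of a given size. For $p$ patterns, $p-1$ Heaviside neurons are enough [3], [5]. Sontag [6] showed that sigmoidal activations, or direct input-to-output connections, reduce this number to about $p/2$. For patterns in general position in $\mathbb R^n$, $\lceil p/(2n)\rceil$ bithreshold neurons suffice [4], which on the line is again two patterns per neuron.

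Chiang and Fu [1, Theorem 2] reached four patterns per neuron with quadratic sigmoidal neurons (see also the related announcement in the abstract of [2]). Their proof, the only one known to us, first builds a Heaviside network with a direct input-to-output connection. Four lemmas and a corollary then serve to replace its hidden neurons, its output neuron, and its direct connection by sigmoidal neurons. The last replacement approximates the identity function by a difference quotient.

This letter rests on the observation that the output neuron needs only the *order* of the patterns. One fixed monotone neuron supplies this order exactly, so there is no direct connection to simulate. We keep from [1] the idea that a window-shaped hidden neuron selects the interval which the output neuron accepts. Projection onto a line and saturation of a sigmoid are standard devices, used in [1] and [6]. No result of these papers is assumed.

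Section II recalls the network. Section III proves the theorem, compares the proof with the original, and gives the improvement to $5k+1$. Section IV concludes with two questions.

## II. Multithreshold Quadratic Sigmoidal Neurons

Let $\sigma(s)=1/(1+e^{-s})$. On an input vector $\boldsymbol z$, a *multithreshold quadratic sigmoidal neuron* outputs

$$\sigma\big(G(\boldsymbol z)-L(\boldsymbol z)^2\big), \tag{1}$$

where $G$ and $L$ are affine functions with arbitrary real coefficients. The neuron is *single-threshold* if $G$ is constant. The *hybrid network* of [1] has one hidden layer of single-threshold neurons and one multithreshold output neuron, whose only inputs are the hidden outputs.

A *dichotomy* of a finite set $S\subset\mathbb R^n$ is an ordered partition $(S_-,S_+)$ into *negative* and *positive* patterns. Write the output of the network as $\sigma(Q)$, with $Q=G-L^2$. The network *dichotomizes* $(S_-,S_+)$ if $Q>0$ on $S_+$ and $Q<0$ on $S_-$. In that case, replacing $(G,L)$ by $(\mu^2G,\mu L)$ with $\mu$ large brings the outputs as close as desired to $1$ on $S_+$ and to $0$ on $S_-$.

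## III. Classification Capability of the Hybrid Network

A *run* of a finite set $A\subset\mathbb R$ is a possibly empty set of consecutive elements of $A$.

*Lemma 1:* If $B$ is a run of $A$, then some function $r^2-(x-c)^2$ is positive on $B$ and negative on $A\setminus B$.

*Proof:* Take an interval $[c-r,c+r]$ that has $B$ in its interior and misses $A\setminus B$. □

It suffices to treat training sets in $(0,\infty)$. Indeed, given a finite $S\subset\mathbb R^n$, choose $\boldsymbol v$ orthogonal to no difference of two distinct patterns. For large $b$, the function $x=\boldsymbol v\cdot\boldsymbol u+b$ is positive and injective on $S$, and it can be absorbed into the hidden weights and biases. We may also add patterns freely, since a network that works for the larger set works for the original one. The following statement therefore contains the theorem of Chiang and Fu.

*Theorem 1:* Any dichotomy of any set of at most $4k+2$ patterns can be dichotomized by a hybrid network with $k+1$ hidden neurons.

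*Proof:* Let the patterns be $0<y_0<y_1<\cdots<y_{4k+1}$. Divide $y_1,\dots,y_{4k}$ into $k$ consecutive blocks of four. Let $C_j$ consist of the two middle patterns of the $j$th block, together with those of its two end patterns that lie in $S_-$. Let $C_0$ consist of all remaining patterns. This partition of $S$ has two properties:

(a) $C_j$ is a run of $S$ for $1\le j\le k$.

(b) $C_j\cap S_+$ is a run of $C_j$ for $0\le j\le k$.

Property (a) is immediate. Property (b) holds for $j\ge1$ because only the two middle patterns can lie in $S_+$. It holds for $j=0$ because only the extreme patterns $y_0$ and $y_{4k+1}$ can lie in $S_-$.

The first hidden neuron is $t(x)=\sigma(-x^2)$. It is strictly decreasing for $x>0$, so it carries runs to runs. By (b) and Lemma 1, applied to $A=t(C_j)$, there are $r_j,c_j$ for $0\le j\le k$ such that

$$r_j^2-(t(x)-c_j)^2\quad\text{is positive on } C_j\cap S_+ \text{ and negative on } C_j\cap S_-. \tag{2}$$

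By (a) and Lemma 1, for $1\le j\le k$ some function $\rho_j^2-(x-m_j)^2$ is positive on $C_j$ and negative on $S\setminus C_j$. The other $k$ hidden neurons are

$$h_j(x)=\sigma\big(\lambda^2\rho_j^2-(\lambda x-\lambda m_j)^2\big),\qquad 1\le j\le k.$$

Abbreviate $1-h_1-\cdots-h_k$ by $h_0$, and set

$$Q=\sum_{j=0}^k r_j^2h_j-\Big(t-\sum_{j=0}^k c_jh_j\Big)^2. \tag{3}$$

This has the form $G-L^2$ with $G$ and $L$ affine in $t,h_1,\dots,h_k$, so it defines a hybrid network.

As $\lambda\to\infty$, each of $h_0,\dots,h_k$ tends on $S$ to the indicator function of its set $C_j$. Hence $Q(x)\to r_j^2-(t(x)-c_j)^2$ for $x\in C_j$. By (2) and the finiteness of $S$, for large $\lambda$ we have $Q>0$ on $S_+$ and $Q<0$ on $S_-$. □

This completes the proof of the main theorem. It uses no auxiliary Heaviside network, no error estimate, and no derivative. The neuron $t$ and all the output parameters are fixed before the limit is taken, whereas the approximation of the identity in [1, Lemma 4] sends an output weight to infinity.

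The proof also needs no assumption on the first label. In [1], the projection is assumed to place a pattern of $S_+$ first. This cannot be arranged when, for example, the patterns lie on a line and both extreme ones belong to $S_-$. Theorem 1 includes that case.

The next result is not needed for Theorem 1. It shows that four patterns per neuron is not the best possible rate, because a sigmoidal window can also mark its two endpoints with the value $1/2$.

*Theorem 2:* Any dichotomy of any set of at most $5k+1$ patterns can be dichotomized by a hybrid network with $k+1$ hidden neurons.

*Proof:* Again let $S\subset(0,\infty)$. Either $|S_-|\le2k$ or $|S_+|\le3k$. After adding patterns, we may assume that $|S_-|=2k$ or $|S_+|=3k$. The size of the other class will not matter.

Suppose that $S_-=\{a_1<b_1<\cdots<a_k<b_k\}$. Let $C_j=S\cap[a_j,b_j]$ for $1\le j\le k$, and let $C_0\subseteq S_+$ be the rest of $S$. Properties (a) and (b) hold, and the construction (3) used nothing else about the partition.

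Suppose instead that $S_+=\{a_1<b_1<d_1<\cdots<a_k<b_k<d_k\}$. Keep $t(x)=\sigma(-x^2)$ and take

$$h_j(x)=\sigma\big(\lambda^2(x-a_j)(d_j-x)\big),\qquad 1\le j\le k.$$

Completing the square shows that these are single-threshold neurons. With $h_0=1-h_1-\cdots-h_k$, set

$$Q=9h_0-\Big(3h_0+t-\sum_{j=1}^k t(b_j)h_j\Big)^2. \tag{4}$$

The intervals $[a_j,d_j]$ are disjoint, so

$$\lim_{\lambda\to\infty}Q(x)=
\begin{cases}
\frac92-\big(\frac32+t(x)-\frac12t(b_j)\big)^2 & \text{if } x\in\{a_j,d_j\},\\[2pt]
-\big(t(x)-t(b_j)\big)^2 & \text{if } a_j<x<d_j,\\[2pt]
9-\big(3+t(x)\big)^2 & \text{if } x \text{ lies in no } [a_j,d_j].
\end{cases}$$

Since $0<t<1/2$ on $S$, the first expression exceeds $1/2$ and the third is negative. Since $t$ is injective on $S$, the second is zero at $b_j$ and negative at every other pattern. The limit is thus nonnegative on $S_+$ and negative on $S_-$. Fix $\delta>0$ so small that the limit of $Q+\delta$ is still negative on the finite set $S_-$. For large $\lambda$, the hybrid network with output $\sigma(Q+\delta)$ dichotomizes $(S_-,S_+)$. □

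## IV. Concluding Remarks and Future Works

The theorem of Chiang and Fu follows from a division of the patterns into blocks of four, one monotone neuron, and the single formula (3). Using the endpoints of the windows as well, the same architecture handles asymptotically five patterns per hidden neuron. Two questions are not settled here:

1) What is the largest $p$ such that a hybrid network with $k+1$ hidden neurons can dichotomize every dichotomy of every set of $p$ patterns?
2) How much does this number decrease if the output neuron is also single-threshold?
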